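# DATA AMPLIFICATION FOR KERNEL ESTIMATES OF MATUSITA'S MEASURE OF AFFINITY BETWEEN ARBITRARY DENSITIES

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $\rho=\int(fg)^{1/2}$ be Matusita's affinity between two densities, and let $\hat\rho_N$ be Ahmad's estimate of it, formed from two samples of size $N$ with a nonrandom probability kernel and bandwidth. We ask how well samples of size $n\le N/3$ can match $\hat\rho_N$ when nothing is assumed about $f$ and $g$. With $\lambda=(n\log n)/N$ and $n$ large, it is shown that

(i) for every kernel and bandwidth on the line, the least worst-case excess of mean absolute error over that of $\hat\rho_N$ is $e^{-\lambda}$, up to powers of $1+\lambda$, so that it tends to zero if and only if $N=o(n\log n)$;

(ii) if kernel density estimates have Hellinger risk $O(N^{-\alpha})$, $0<\alpha<1/2$, over a class of densities on any space, then $\rho$ can be estimated over that class at the rate $(n\log n)^{-\alpha}$;

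(iii) the mean of the kernel estimate of the variational distance can be recovered with error $e^{-\lambda/2}$, up to powers of $1+\lambda$, and for $\lambda\ge1$ this is best possible up to powers of $\log n$.

## 1. Introduction

Consider distributions $F$ and $G$ with densities $f$ and $g$ relative to a $\sigma$-finite measure $\mu$. Their affinity, due to Matusita [12], is

$$\rho=\int (fg)^{1/2}\,d\mu. \tag{1.1}$$

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent observations from $F$ and $G$, and let $K$ be a measurable kernel with

$$K\ge 0,\qquad \int K(x,y)\,d\mu(x)=1\quad\text{for all }y. \tag{1.2}$$

Put $\hat f_N(x)=N^{-1}\sum_{i\le N}K(x,X_i)$, define $\hat g_N$ likewise, and let

$$\hat\rho_N=\int(\hat f_N\hat g_N)^{1/2}\,d\mu. \tag{1.3}$$

Ahmad [1] proposed (1.3) on the real line, with

$$K(x,y)=a_N^{-1}k[(x-y)/a_N] \tag{1.4}$$

for a probability density $k$ and a bandwidth $a_N>0$. He proved consistency in mean square for almost everywhere continuous densities, under the usual conditions on $k$ and $a_N$. His reason for studying $\rho$ was that it is defined for every pair of densities.

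Better estimates have since been found under smoothness assumptions combined with positivity or tail conditions; see Krishnamurthy et al. [9] and Berrett and Samworth [3]. Here we ask how much (1.3) can be improved with no assumption on the densities. More precisely, how many observations are needed to do as well as $\hat\rho_N$ at every pair $f,g$?

Such questions have been studied for discrete distributions. Valiant and Valiant [16] showed that the plug-in estimate of entropy uses a logarithmic factor more observations than necessary. Han, Jiao and Weissman [5] obtained the corresponding minimax rate for the Hellinger distance on a finite alphabet. Han et al. [6] found a similar gain for the entropy of a density in a Lipschitz ball of smoothness at most two.

The comparison with the plug-in estimate at each individual distribution was named *data amplification* by Hao et al. [8]. Write

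$$\lambda=(n\log n)/N. \tag{1.5}$$

For the $\ell_1$ distance between a discrete distribution and a known one, Hao and Orlitsky [7, Theorem 2] match the plug-in estimate at size $N$ using $n$ observations, with a distribution-free excess error $O(\lambda^{-1/2})$. For predicting the number of species in a sample of size $N$, Orlitsky, Suresh and Wu [14] found the threshold $n\log n$. Polyanskiy and Wu [15] found the normalized error $n^{-n/N}$ in that problem, up to logarithmic factors, for fixed $N/n\ge2$.

The discrete arguments use the fact that each coordinate of the plug-in estimate is a count, whose law has one parameter. In contrast, $\hat f_N(x)$ is an average of variables with an unknown law, and its values at different points may be strongly dependent. We show that amplification nevertheless holds for every kernel, on any space, with absolute constants.

Theorems 2.1 and 2.2 identify the excess error for the affinity as $e^{-\lambda}$, up to powers of $1+\lambda$. Theorem 2.3 treats the $L_1$ norm of an average of independent, identically distributed random functions of bounded norm. Even in the discrete case it improves the order $\lambda^{-1/2}$ above to $\lambda^3e^{-\lambda/2}$. Theorem 2.4 shows that the halved exponent is needed. Two corollaries give rates of convergence and an extension to several distributions, which covers the affinity of Matusita [13].

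The estimate is obtained by treating the sample size as a complex variable. Let $dm(t)=(4\pi)^{-1/2}t^{-3/2}dt$ on $(0,\infty)$, so that

$$y^{1/2}=\int(1-e^{-ty})\,dm(t),\qquad \operatorname{Re}y\ge0. \tag{1.6}$$

Put $\nu=n-n^{2/3}$ and $r=N/\nu$. Let $M,M'$ be Poisson variables with mean $\nu$, independent of each other and of the data. For $\operatorname{Re}v>r/2$ define

$$\Pi(t)=\prod_{i\le M}\Big[1-\frac rv\big(1-e^{-tK(x,X_i)}\big)\Big],\qquad \hat\eta_f=\Big(\frac vN\Big)^{1/2}\int[1-\Pi(t)]\,dm(t). \tag{1.7}$$

Define $\hat\eta_g$ in the same way from $Y_1,\dots,Y_{M'}$, and let $\hat H(v)=\int\hat\eta_f\hat\eta_g\,d\mu$. At $v=r$ this is the Poisson version of Ahmad's estimate. We average it along the line $\operatorname{Re}v=\sigma$:

$$T=\operatorname{Re}\frac{\int\hat H(v)w(v)\,dv}{\int w(v)\,dv},\qquad w(v)=\frac{e^{\ell(v-1)}}{v-1}\Big(\frac2{1+v}\Big)^6. \tag{1.8}$$

Given $0<\gamma\le1$, take $\ell=\gamma\lambda$ and $\sigma=r/2+1/\ell$. Our estimate $\tilde\rho$ is the point of $[0,1]$ nearest to $T$ if $M,M'\le n$, and is $0$ otherwise. It uses at most $n$ observations from each population.

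Formula (1.8) is of Carleman's type [2], and (1.7) is a complex form of the extrapolation of Good and Toulmin [4]. Complex analysis was used to find sharp exponents in [15], and our first lower bound adapts that idea. Fourier approximation of the absolute value and lower bounds from two product priors appear in Lepski, Nemirovski and Spokoiny [11].

Throughout, $K$ is nonrandom but may depend on $n$ and $N$. The letters $c,C$ denote positive absolute constants, $L=\log n$, and $\|W\|=(E|W|^2)^{1/2}$. We use two facts about a Poisson process $\mathcal N$ with intensity measure $\Lambda$ [10]. The first is Mecke's formula, for $\Phi\ge0$:
$$E\sum_{y\in\mathcal N}\Phi(y,\mathcal N)=\int E\,\Phi(y,\mathcal N+\delta_y)\,d\Lambda(y).$$
The second is the Poincaré inequality, for square integrable $\Phi$:

$$\|\Phi-E\Phi\|^2\le\int\|\Phi(\mathcal N+\delta_y)-\Phi(\mathcal N)\|^2\,d\Lambda(y). \tag{1.9}$$

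## 2. Main results

Put $\bar f=E\hat f_N$, $\bar g=E\hat g_N$ and $\bar\rho=\int(\bar f\bar g)^{1/2}d\mu$. The part of the bias due to sampling has size $\Delta_N=\bar\rho-E\hat\rho_N$. By Jensen's inequality, $0\le\Delta_N\le1$.

**THEOREM 2.1.** *Let $0<\gamma\le1$ and $3n\le N\le\gamma n\log n$. For every kernel satisfying (1.2) and all $F,G$,*

$$\|\tilde\rho-E\hat\rho_N\|\le C\lambda^3e^{-\gamma\lambda}\big\{\Delta_N+n^{(\gamma-1)/2}\big\}. \tag{2.1}$$

**PROOF.** *Step 1: a general bound for (1.8).* Let $\ell\ge1/2$ and $\sigma\ge3/2$. Suppose that $H$ is analytic in $\operatorname{Re}v>0$, that $H(1)$ is real, and that $\hat H(v)$ is unbiased for $H(v)$ on $\operatorname{Re}v=\sigma$. With $\varepsilon=\min(1,\operatorname{Re}v)$, suppose also that

$$\begin{aligned}|H(v)-H(1)|&\le A\varepsilon^{-3}|1+v|^5 &&(\operatorname{Re}v>0),\\ \|\hat H(v)-H(v)\|&\le A'|1+v|^5&&(\operatorname{Re}v=\sigma).\end{aligned} \tag{2.2}$$

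We claim that

$$\|T-H(1)\|\le C\{A\ell^3e^{-\ell}+A'e^{\ell(\sigma-1)}\}. \tag{2.3}$$

By Laplace inversion, $(2\pi i)^{-1}\int w\,dv$ is the value at $\ell$ of the gamma distribution function with shape $6$ and rate $2$. It is therefore at least $c$. The function $[H(v)-H(1)]w(v)$ has no pole in $\operatorname{Re}v>0$, and is $O(|v|^{-2})$ in closed vertical strips there. Moving its line of integration to $\operatorname{Re}v=1/(4\ell)$ bounds the bias by $CA\ell^3e^{-\ell}$. Minkowski's inequality on the original line bounds the standard deviation by $CA'e^{\ell(\sigma-1)}$. This proves (2.3).

*Step 2: the mean at complex sample size.* Fix $x$ with $\bar f(x)<\infty$, and put $p(t)=E[1-e^{-tK(x,X_1)}]\le t\bar f$. For $\operatorname{Re}s>0$ let
$$\eta_f(s)=s^{-1/2}\int(1-e^{-sp(t)})\,dm(t),\qquad \beta_f(s)=\bar f^{1/2}-\eta_f(s).$$
Since $|1-e^{-sp(t)}|\le\min(2,|s|t\bar f)$, the function $\eta_f$ is analytic and $|\eta_f|\le C\bar f^{1/2}$. By (1.6),
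$$\beta_f(s)=s^{1/2}\int\!\!\int_{p(t)}^{t\bar f}e^{-sy}\,dy\,dm(t).$$
Consequently

$$|\beta_f(s)|\le(|s|/s_0)^{1/2}\beta_f(s_0),\qquad 0<s_0\le\operatorname{Re}s. \tag{2.4}$$

For real $s$, let $W_s$ be the sum of $K(x,X_i)$ over the arrivals up to time $s$ of a unit Poisson process. Then $Ee^{-tW_s}=e^{-sp(t)}$, so $\eta_f(s)=E(W_s/s)^{1/2}$. If $\bar f>0$, put
$$\Psi(y)=[(\bar f+y)^{1/2}-\bar f^{1/2}]^2=\frac{y^2}{[(\bar f+y)^{1/2}+\bar f^{1/2}]^2},\qquad y\ge-\bar f.$$
This function is convex, and $\Psi(\theta y)\ge\theta^2\Psi(y)/4$ for $0\le\theta\le1$. Moreover $E\Psi(W_s/s-\bar f)=2\bar f^{1/2}\beta_f(s)$.

For $s_0\le N$, the conditional mean of $W_N/N-\bar f$ given $W_{s_0}$ is $(s_0/N)(W_{s_0}/s_0-\bar f)$. Jensen's inequality gives

$$\beta_f(s_0)\le4(N/s_0)^2\beta_f(N). \tag{2.5}$$

This is also true when $\bar f=0$. Apply (2.4) and (2.5) with $s=N/v$ and $s_0=N\varepsilon/|1+v|^2\le\min(N,\operatorname{Re}s)$. The result is
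$$|\beta_f(N/v)|\le4\varepsilon^{-3}|1+v|^5\beta_f(N).$$

Now let $H(v)=\int\eta_f(N/v)\eta_g(N/v)\,d\mu$, which is analytic in $\operatorname{Re}v>0$. We have
$$\bar\rho-H(v)=\int[\beta_f(N/v)\,\bar g^{1/2}+\eta_f(N/v)\beta_g(N/v)]\,d\mu.$$
At $v=1$ both terms are nonnegative. Hence $\int\beta_f(N)\bar g^{1/2}d\mu\le\bar\rho-H(1)$, and the same holds with $f$ and $g$ interchanged. The first condition of (2.2) follows, with $A=C[\bar\rho-H(1)]$.

The quantity
$$E\Big[\sum_{i\le j}K(x,X_i)\Big]^{1/2}=\int[1-(1-p(t))^j]\,dm(t)$$
is concave and nondecreasing in $j$, and vanishes at $j=0$. Its relative change from $N$ to $j$ is therefore at most $|j/N-1|$. Averaging over Poisson sample sizes gives

$$|H(1)-E\hat\rho_N|\le3N^{-1/2}. \tag{2.6}$$

In particular $A\le C(\Delta_N+N^{-1/2})$.

*Step 3: the variance.* Let $\operatorname{Re}v=r/2+1/\ell$, and put
$$\omega=r/v,\qquad \kappa=1-|1-\omega|^2=2r/(\ell|v|^2).$$
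By convexity, $|1-\omega y|^2\le1-\kappa y$ for $0\le y\le1$. It follows that
$$E\Pi(t)=e^{-(N/v)p(t)},\qquad \|\Pi(t)\|\le e^{-\kappa\nu p(t)/2},\qquad |1-\Pi(t)|\le\min(2,|\omega|tW_\nu).$$
Thus $|\hat\eta_f|\le C(W_\nu/\nu)^{1/2}$ and $\|\hat\eta_f\|\le C\bar f^{1/2}$. The variable $\hat H(v)$ is square integrable, and it is unbiased for $H(v)$ because the two samples are independent.

Add a point $y$ to the first sample. Write $K=K(x,y)$ and $W'=W_{\kappa\nu/2}$, and read $0/0$ as $0$. By Minkowski's inequality and (1.6), the norm of the change in $\hat\eta_f$ is at most $(|\omega|/\nu)^{1/2}$ times
$$\int(1-e^{-tK})e^{-\kappa\nu p(t)/2}dm(t)=E[(W'+K)^{1/2}-W'^{1/2}]\le\Big\{K\,E\frac K{W'+K}\Big\}^{1/2}.$$
By independence, Schwarz's inequality and (1.2), the squared norm of the change in $\hat H(v)$ is at most
$$\frac{C|\omega|}\nu\int\bar g\;E\frac K{W'+K}\,d\mu.$$
For each $x$, Mecke's formula gives
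$$\frac{\kappa\nu}2\int E\frac K{W'+K}\,dF(y)=P(W'>0)\le1.$$
The second sample is treated in the same way. Hence (1.9) yields
$$\|\hat H(v)-H(v)\|^2\le C|\omega|/(\kappa\nu)\le C\ell|v|/n.$$
The second condition of (2.2) holds with $A'=C(\ell/n)^{1/2}$.

*Step 4: conclusion.* We have $1\le\ell=\gamma\lambda\le\lambda$ and $\ell r\le\gamma L+C$. So (2.3) bounds $\|T-H(1)\|$ by the right side of (2.1). Truncation to $[0,1]$ cannot increase the error, and $P(M>n)\le\exp(-n^{1/3}/2)$. The errors from (2.6) and from the event $\max(M,M')>n$ are thus at most $Cn^{-1/2}$. They are absorbed in (2.1), since $\lambda\le L/3$ implies $e^{-\gamma\lambda}n^{\gamma/2}\ge1$. ∎

For the converse, let $T_n$ range over all estimates based on $n$ observations from each population, and let $f,g$ range over all densities on the line. Define
$$\mathcal E(n,N)=\inf_{T_n}\sup_{f,g}\{E|T_n-\rho|-E|\hat\rho_N-\rho|\},\qquad \mathcal P(n,N)=\inf_{T_n}\sup_{f,g}E|T_n-E\hat\rho_N|.$$

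**THEOREM 2.2.** *There is an absolute constant $n_0$ such that, for every kernel (1.4), all $n\ge n_0$ and all $N\ge3n$,*

$$c(1+\lambda)^{-7}e^{-\lambda}\le\mathcal E(n,N)\le\mathcal P(n,N)\le C(1+\lambda)^3e^{-\lambda}. \tag{2.7}$$

*In particular, for $N\ge3n$, $\mathcal E(n,N)\to0$ if and only if $N=o(n\log n)$.*

**PROOF.** The middle inequality follows from $|E\hat\rho_N-\rho|\le E|\hat\rho_N-\rho|$. The last is trivial if $\lambda<1$, and otherwise follows from Theorem 2.1 with $\gamma=1$.

For the first we use Le Cam's argument in the following form. Suppose that under two priors the laws of the data are at variational distance $o(1)$, while the quantity to be estimated equals $m_\pm+o_P(|m_+-m_-|)$. Under one of the priors, any estimate falls on the wrong side of $(m_++m_-)/2$ with probability at least $1/2-o(1)$. Its maximal mean absolute error is then at least $|m_+-m_-|/8$ for large $n$. All remainders below are uniform in $N$ and $K$.

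*Step 1: the priors.* There is a signed measure $\xi$ on $[0,\infty)$ with $\int(1+u^2)\,d|\xi|<\infty$ and Laplace transform

$$\hat\xi(s)=\Big(\frac s{1+s}\Big)^6e^{-1/s},\qquad\operatorname{Re}s>0. \tag{2.8}$$

To see this, expand $s^6e^{-1/s}$ in powers of $1/s$. It is a polynomial of degree six plus the Laplace transform of $-u^{-7/2}J_7(2u^{1/2})$, where $J_7$ is the Bessel function. This last function of $u$ is bounded and $O(u^{-7/2})$. Division by $(1+s)^6$ convolves it with a gamma density. The polynomial becomes the transform of a linear combination of gamma densities and a mass at zero.

Let $\pi_\pm$ be the probability measures
$$\pi_\pm=c_0\{|\xi|\pm\xi+(1+u)^{-4}du\}.$$
Since $\hat\xi(0+)=\hat\xi'(0+)=0$, they have the same normalizing constant $c_0$ and the same mean $u_0$. Both have finite variance.

Put $S=\lceil n(L+1)/u_0\rceil$, and draw $U_1,\dots,U_S$ independently from $\pi_+$ or from $\pi_-$. The distribution $F$ will give mass $p_i=U_i/\sum_jU_j$ to the $i$th of $S$ cells, with $p_i=1/S$ if the sum vanishes. The distribution $G$ will give mass $1/S$ to each cell.

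*Step 2: the cell labels do not distinguish the priors.* Let $P_\pm$ be the law of a Poisson variable with random mean $U/L$, where $U\sim\pi_\pm$. The generating function of $P_+-P_-$ is $2c_0\hat\xi((1-z)/L)$. For $|z|<1$ we have $\operatorname{Re}\{1/(1-z)\}>1/2$. By (2.8), the generating function and its first two derivatives are therefore bounded by $CL^{-4}n^{-1/2}$ in the unit disc. Parseval's identity gives
$$\sum_j(1+j)^4[P_+(j)-P_-(j)]^2\le CL^{-8}/n.$$
By Jensen's inequality,
$$P_\pm(j)\ge c_0L\int_0^\infty\frac{e^{-y}y^j}{j!}(1+Ly)^{-4}dy\ge cL^{-3}(1+j)^{-4}.$$
Thus $S\chi^2(P_+,P_-)\le CL^{-4}$, and the laws of $S$ independent such counts are at variational distance $o(1)$.

The total of these counts has mean at least $n+n/L$ and variance $O(n)$. It exceeds $n$ with probability tending to one. On that event, $n$ of the counted points chosen at random form a sample from $(p_i)$. Hence the laws of $n$ cell labels under the two priors are also at distance $o(1)$.

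*Step 3: the means are separated.* Let $\psi(y)$ be the expected square root of a Poisson variable with mean $y$. Then
$$\psi(y)=\int[1-e^{-y(1-e^{-t})}]\,dm(t),\qquad y(1+y)^{-1/2}\le\psi(y)\le y^{1/2}.$$
The lower bound follows from $\psi(y)=yE[1+\mathrm{Poi}(y)]^{-1/2}$ and Jensen's inequality. By concavity and monotonicity, $|\psi(\theta y)-\psi(y)|\le|\theta-1|\psi(y)$ for $\theta>0$.

For the cell frequencies, the quantity $H(1)$ of the preceding proof is
$$R=N^{-1}\psi(N/S)\sum_i\psi(Np_i).$$
Put $\lambda'=Su_0/N$, so that $\lambda\le\lambda'\le\lambda+1$. The variables $(S/N)\psi(N/S)\psi(U_i/\lambda')$ are at most $(U_i/u_0)^{1/2}$, and $S^{-1}\sum U_i=u_0+O_P(S^{-1/2})$. Therefore $R=m_\pm+O_P(S^{-1/2})$, where
$$m_\pm=\frac SN\,\psi\Big(\frac NS\Big)\int\psi(u/\lambda')\,d\pi_\pm(u).$$
By Fubini's theorem,
$$m_--m_+=2c_0\frac SN\,\psi\Big(\frac NS\Big)\int\hat\xi\Big(\frac{1-e^{-t}}{\lambda'}\Big)dm(t).$$
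The function $\hat\xi$ is positive and increasing on $(0,\infty)$. For $t\ge\lambda'$ its argument here is at least $1/(1+\lambda')$. Hence

$$m_--m_+\ge c(1+u_0/\lambda')^{-1/2}(\lambda')^{-1/2}\,\hat\xi\Big(\frac1{1+\lambda'}\Big)\ge c(1+\lambda)^{-7}e^{-\lambda}. \tag{2.9}$$

Since $\lambda\le L/3$, this gap is of larger order than $n^{-1/2}$.

*Step 4: passage to densities.* Take the cells to be intervals of equal length. If they are short enough and far enough apart, then for $y$ in the $i$th cell $K(\cdot,y)$ is arbitrarily close in $L_1$ to a density $k_i$, where the $k_i$ have disjoint supports. The affinity is uniformly continuous in $L_1$. We may thus arrange that $\hat\rho_N$ is always within $1/N$ of the affinity between the two vectors of cell frequencies. By (2.6), $|E\hat\rho_N-R|\le4N^{-1/2}$.

We also have $\operatorname{Var}\hat\rho_N\le2/N$. Indeed, deleting the $i$th summand of $\hat f_N$ lowers $\hat\rho_N$ by at most $N^{-1}\int K(x,X_i)(\hat g_N/\hat f_N)^{1/2}dx$. By Schwarz's inequality, the squares of these quantities sum to at most $1/N$. The same holds for $\hat g_N$, and the Efron–Stein inequality applies.

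Let $\vartheta=R/\sum_i(p_i/S)^{1/2}$, so that $0<\vartheta\le1$. Take $g$ uniform on the cells. Divide each cell into $n^3$ equal subintervals. In each subinterval, regarded as a circle, choose an arc of relative length $\vartheta^2$, independently and in uniform position. Let $f$ spread the mass $p_i$ uniformly over the arcs of the $i$th cell. Then $\rho=R$, and so

$$E|\hat\rho_N-\rho|\le CN^{-1/2}. \tag{2.10}$$

Except on an event of probability at most $1/n$, the points $X_1,\dots,X_n$ lie in distinct subintervals. After averaging over the arcs, their positions within those subintervals are then independent and uniform. By Step 2, the laws of the full data under the two priors are at distance $o(1)$. Le Cam's argument, (2.9) and (2.10) complete the proof. ∎

The proof of Theorem 2.1 depends on the representation (1.6) and on the positivity of $K$. A different continuation handles absolute values and signed kernels.

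Let $Z_1(x),Z_2(x),\dots$ be independent copies of a jointly measurable real random function $Z(x)$ with $\int|Z|\,d\mu\le1$. Write $\bar Z_N$ for the average of the first $N$, and put
$$D_N=\int|\bar Z_N|\,d\mu,\qquad\Delta_N'=E\int|\bar Z_N-EZ|\,d\mu\le2.$$
If $Z(x)=[K(x,X)-K(x,Y)]/2$, then $D_N$ is the kernel estimate of the variational distance $D=\frac12\int|f-g|\,d\mu$.

**THEOREM 2.3.** *Let $0<\gamma\le1$ and $3n\le N\le\gamma n\log n$. There is an estimate $\tilde D$ based on $Z_1,\dots,Z_n$ such that, for every law of $Z$ with $\int|Z|\,d\mu\le1$,*

$$\|\tilde D-ED_N\|\le C\lambda^3e^{-\gamma\lambda/2}\big\{\Delta'_N+n^{(\gamma-1)/2}\big\}. \tag{2.11}$$

**PROOF.** For real $\theta$ and $\operatorname{Re}v>0$ put
$$q_v(\theta)=\frac{2\sin(\theta/2)}{v\sin(\theta/2)+i\cos(\theta/2)},$$
so that $q_1(\theta)=1-e^{i\theta}$. For real $v>1$, replacing $q_1$ by $q_v$ amounts to thinning a Poisson sample and repeating each survivor a geometric number of times. This is a form of Yosida's approximation of a semigroup. Direct calculation gives

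$$\operatorname{Re}q_v=\tfrac12|q_v|^2\operatorname{Re}v,\qquad q_v-q_1=\tfrac12(1-v)q_vq_1. \tag{2.12}$$

Let $B=|1+v|/\varepsilon$, with $\varepsilon$ as in (2.2). If $d$ is the denominator of $q_v$, then $|\sin(\theta/2)|\le|d|/\varepsilon$ and $|\cos(\theta/2)|\le|d|(1+|v|/\varepsilon)$. Hence $|d|\ge1/(3B)$. Together with (2.12), this gives

$$\begin{gathered}|q_v(\theta)|\le CB\min(1,|\theta|),\\ |q_v(\theta)-q_1(\theta)|+|q_v(\theta)+q_v(-\theta)|\le CB^2\min(1,\theta^2).\end{gathered} \tag{2.13}$$

*The mean.* For each $x$ let $h_v(t)=\exp\{-NEq_v(tZ(x)/N)\}$, and define

$$H(v)=\frac1\pi\int\!\!\int_0^\infty[2-h_v(t)-h_v(-t)]\,\frac{dt}{t^2}\,d\mu. \tag{2.14}$$

Recall that $|y|=(2/\pi)\int_0^\infty(1-\cos ty)t^{-2}dt$. Thus $H(1)$ is the expected $L_1$ norm of $N^{-1}\sum Z_i$, summed over a Poisson number of terms with mean $N$. In particular $|H(1)-ED_N|\le N^{-1/2}$.

By (2.12), $|h_v|\le1$. By (2.13),
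$$|h_v(t)-h_1(t)|\le CB^2\min\{1,\,NE\min(1,t^2Z^2/N^2)\}\le CB^2\big\{1-[Ee^{-t^2Z^2/N^2}]^N\big\}.$$
By (1.6), the integral of the last expression in braces against $t^{-2}dt$ is a constant times $N^{-1}E(\sum_{i\le N}Z_i^2)^{1/2}$. The Marcinkiewicz–Zygmund inequality states that
$$E\Big[\sum(Z_i-EZ)^2\Big]^{1/2}\le CE\Big|\sum(Z_i-EZ)\Big|.$$
So that integral is at most $C\{E|\bar Z_N-EZ|+N^{-1/2}|EZ|\}$. It follows that $H$ is analytic and satisfies the first condition of (2.2), with $A=C(\Delta_N'+N^{-1/2})$.

*The variance.* For $\operatorname{Re}v=r$, define $\hat H(v)$ by replacing $h_v(t)$ in (2.14) with its unbiased estimate
$$\hat h(t)=\prod_{i\le M}[1-rq_v(tZ_i(x)/N)].$$
By (2.12), every factor has modulus one.

Add a function $z(x)$ to the sample, and put $\theta=tz/N$ and $W=\sum_{i\le M}|Z_i|$. The bracket in (2.14) changes by
$$r[q_v(\theta)+q_v(-\theta)]\hat h(t)+rq_v(-\theta)[\hat h(-t)-\hat h(t)].$$
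By (2.13), its modulus is at most
$$CrB^2\{\min(1,\theta^2)+\min(1,|\theta|)\min(1,rtW/N)\}.$$
For $a,b>0$ one has
$$\int_0^\infty\min(1,at)\min(1,bt)\,t^{-2}dt\le a[2+\log(1+b/a)].$$
The absolute change, integrated in $t$ and $x$, is therefore at most

$$\frac{CB^2}\nu\int|z|\,[1+\log(1+rW/|z|)]\,d\mu\le\frac{CB^2}\nu[1+\log(1+rM)]. \tag{2.15}$$

The last step uses Jensen's inequality, $\int|z|\,d\mu\le1$ and $\int W\,d\mu\le M$.

Adding the observations one at a time, we see from (2.15) that the integral defining $\hat H(v)$ converges absolutely, with a square integrable bound. Hence $E\hat H(v)=H(v)$. By (1.9), its standard deviation is at most $C|1+v|^2n^{-1/2}\log N$. Since $\log N\le Cr\lambda$ and $|1+v|\ge r$, we may take $A'=C\lambda n^{-1/2}$ in (2.2).

Form (1.8) with $\sigma=r$ and $\ell=\gamma\lambda/2$. Let $\tilde D$ be its truncation to $[0,1]$ if $M\le n$, and $0$ otherwise. Now (2.3) gives (2.11), as in Step 4 of the proof of Theorem 2.1. ∎

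**THEOREM 2.4.** *Let $D_N=\frac12\int|\hat f_N-\hat g_N|\,dx$, with any kernel (1.4). For all sufficiently large $n$ and $3n\le N\le n\log n$,*

$$\inf_{T_n}\sup_{f,g}E|T_n-ED_N|\ge(\log n)^{-C}e^{-\lambda/2}. \tag{2.16}$$

**PROOF.** Call a term negligible if it is $O(e^{-cL^2})$. Put
$$b=L^4,\quad S=\lceil n(1+1/L)/b\rceil,\quad b'=N/S,\quad \tau=L/2+3\log L,\quad \Omega=2(b\tau)^{1/2}.$$
Then $2b\le b'\le L^5$. Let $\varphi$ be the normal density with mean $0$ and variance $L^{-2}$.

*The priors.* Define laws $\pi_\pm$ for a pair $(U,V)$ as follows. With probability $1/2$, $U$ and $V$ are independent standard exponential variables. Otherwise $(U,V)=(1+y,1-y)$, where $y$ has density proportional to $(1\pm\cos\Omega y)\varphi(y)$ on $|y|\le1/2$. Both coordinates have mean one. Up to a negligible measure, $\pi_+-\pi_-$ is the image of $\cos(\Omega y)\varphi(y)\,dy$ on $|y|\le1/2$.

Draw $S$ independent pairs. Use short, distant cells as in the proof of Theorem 2.2. Let $f$ and $g$ be uniform within cells, with masses proportional to $U_i$ and $V_i$.

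*The data.* Let $P_\pm$ be the law of a pair of conditionally independent Poisson counts with means $bU$ and $bV$. The generating function of $P_+-P_-$ is
$$Q_b(z_1,z_2)=\int e^{bU(z_1-1)+bV(z_2-1)}\,d(\pi_+-\pi_-).$$
For $|z_1|=|z_2|=1$ put $\zeta=b(2-\operatorname{Re}z_1-\operatorname{Re}z_2)$. Then
$$b|\operatorname{Re}(z_1-z_2)|\le\zeta,\qquad b|\operatorname{Im}(z_1-z_2)|\le2(b\zeta)^{1/2}.$$
If $\zeta\ge2L$, then $|Q_b|\le Ce^{-\zeta/2}\le C/n$. If $\zeta<2L$, extending the integral in $y$ to the whole line causes a negligible error. The resulting Gaussian integral has modulus at most
$$\exp\{-\zeta+\zeta^2/(2L^2)-2L^2(\tau^{1/2}-\zeta^{1/2})_+^2\}\le\exp\Big\{2-\frac{2L^2\tau}{1+2L^2}\Big\}.$$
In both cases $|Q_b|\le Ce^{-\tau}$. By Parseval's identity, $\sum(P_+-P_-)^2\le Ce^{-2\tau}$.

The exponential component ensures that $P_\pm(j,j')\ge cb^{-2}$ for $j+j'\le8b$. Outside this set, $|P_+-P_-|$ has negligible total mass. The squared Hellinger distance between the $S$-fold products is therefore at most $CSb^2e^{-2\tau}+o(1)=o(1)$.

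Each of the two total counts has mean at least $n+n/L$ and variance $O(nL^4)$. As before, the laws of the samples of size $n$ under the two priors are at variational distance $o(1)$.

*The means.* Passing to Poisson sample sizes changes $ED_N$ by $O(N^{-1/2})$. Replacing the cell masses by $U_i/S$ and $V_i/S$ then changes it by $O_P(S^{-1/2})$. What remains is the average of the $S$ independent terms
$$(2b')^{-1}E\{|\mathrm{Poi}(b'U_i)-\mathrm{Poi}(b'V_i)|\mid U_i,V_i\}\le(U_i+V_i)/2.$$
Hence $ED_N=m_\pm+O_P(S^{-1/2})$, where
$$m_--m_+=\frac1{\pi b'}\int_0^\infty Q_{b'}(e^{i\theta},e^{-i\theta})\,\frac{d\theta}{\theta^2}.$$
Here $Q_{b'}$ is real by symmetry, and is $O(b'^2\theta^2)$. So the range $\theta\le1/n$ contributes $O(b'/n)$.

Up to a uniformly negligible term, $Q_{b'}(e^{i\theta},e^{-i\theta})$ equals the positive function
$$\frac12e^{-2b'(1-\cos\theta)}\sum_\pm\exp\Big\{-\frac{(\Omega\pm2b'\sin\theta)^2}{2L^2}\Big\}.$$
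The condition $|2b'\sin\theta-\Omega|\le1$ holds on a subinterval of $(1/n,1)$ of length at least $1/b'$. On that interval,
$$2b'(1-\cos\theta)\le b'(\sin^2\theta+\sin^4\theta)\le\tau b/b'+o(1)=\lambda/2+O(\log L).$$
Thus $m_--m_+\ge L^{-C}e^{-\lambda/2}$. This is of larger order than $S^{-1/2}$, because $e^{-\lambda/2}\ge n^{-1/6}$. Le Cam's argument gives (2.16). ∎

For a fixed ratio $N/n\ge3$ and a kernel (1.4), the four theorems determine both exponents. The minimax error is $n^{-n/N+o(1)}$ for $E\hat\rho_N$, and $n^{-n/(2N)+o(1)}$ for $ED_N$.

The factors $\Delta_N$ and $\Delta_N'$ allow rates for density estimates to be transferred to the functionals themselves. Put
$$d_N(f)=\Big\{E\int(\hat f_N^{1/2}-f^{1/2})^2d\mu\Big\}^{1/2},\qquad e_N(f)=E\int|\hat f_N-f|\,d\mu.$$

**COROLLARY 2.1.** *Let $0<\gamma<1$ and $N=\lfloor\gamma n\log n\rfloor\ge3n$. For every kernel satisfying (1.2) and all $f,g$,*

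$$\|\tilde\rho-\rho\|\le C\gamma^{-3}\{d_N(f)+d_N(g)+n^{(\gamma-1)/2}\}. \tag{2.17}$$

*For every real kernel with $\sup_y\int|K(x,y)|\,d\mu(x)\le B_0$, there is an estimate $D^*$ from samples of size $n$ such that, for all $f,g$,*

$$\|D^*-D\|\le C\gamma^{-3}\{e_N(f)+e_N(g)+B_0n^{(\gamma-1)/2}\}. \tag{2.18}$$

*In particular, let $0<\alpha<1/2$ and let $B_0$ be fixed. If $d_N$, respectively $e_N$, is $O(N^{-\alpha})$ uniformly over a class of densities, then $\rho$, respectively $D$, can be estimated over that class with error $O((n\log n)^{-\alpha})$.*

**PROOF.** Schwarz's inequality gives $|E\hat\rho_N-\rho|\le d_N(f)+d_N(g)$. The same bound holds for $|\bar\rho-\rho|$, because $y\mapsto(y^{1/2}-f^{1/2})^2$ is convex. Hence $\Delta_N\le2[d_N(f)+d_N(g)]$. Since $\lambda\le2/\gamma$, (2.17) follows from (2.1).

For (2.18), apply Theorem 2.3 to $Z=[K(x,X)-K(x,Y)]/(2B_0)$ and take $D^*=B_0\tilde D$. Both $B_0\Delta_N'$ and $|B_0ED_N-D|$ are at most $e_N(f)+e_N(g)$. For the last assertion choose $\gamma<1-2\alpha$. ∎

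**COROLLARY 2.2.** *Let $\phi$ be a fixed continuous function on $\mathbb R^d$ with $\phi(ty)=t\phi(y)$ for $t\ge0$. Let $\hat f_{1,N},\dots,\hat f_{d,N}$ be the estimates of $d$ densities formed from independent samples, with a real kernel satisfying $\sup_y\int|K(x,y)|\,d\mu(x)\le B_0$ for a fixed $B_0$. If $3n\le N=o(n\log n)$, there are estimates $T_n$, based on $n$ observations from each population, such that*
$$E\Big|T_n-E\int\phi(\hat f_{1,N},\dots,\hat f_{d,N})\,d\mu\Big|\to0$$
*uniformly over the densities and over such kernels.*

**PROOF.** Split $K$ into its positive and negative parts. The integrand becomes a continuous, positively homogeneous function of a vector $W(x)$ of $2d$ nonnegative averages, with $\int\sum_jW_j\,d\mu\le dB_0$.

On the unit simplex constants are linear functions. The span of the functions $|\langle a,W\rangle|$ therefore contains every continuous piecewise linear function of a single linear form. Its closure contains all $e^{\langle a,W\rangle}$, and hence all continuous functions, by the Stone–Weierstrass theorem.

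By homogeneity, for each $\delta>0$ the integrand is within $\delta\sum_jW_j$ of a fixed finite linear combination of functions $|\langle a,W\rangle|$. After rescaling, Theorem 2.3 with $\gamma=1$ applies to each term. Since $\lambda\to\infty$, the total error is at most $\delta dB_0+o(1)$, uniformly. Now let $\delta$ tend to zero slowly. ∎

The choice $\phi(y)=|y_1\cdots y_d|^{1/d}$ gives Matusita's affinity of several distributions. The choice $\phi(y)=d^{-1}\max_jy_j$ gives the optimal probability of correct classification with equal prior probabilities.

*Remark 2.1.* The exact power of $1+\lambda$ in (2.7) is not determined here. It is also left open whether the threshold $n\log n$ persists when the bandwidth of $\hat\rho_N$ is chosen from the data.
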